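\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Wintner's theorem for free multiplicative convolution holds on the circle, and only locally on the half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the free multiplicative convolution of any two symmetric unimodal probability measures on the unit circle is unimodal, as conjectured by Hasebe and Ueda. On the positive half-line, the corresponding statement for multiplicatively symmetric log-unimodal measures is true if both are supported on $[4/5,5/4]$, and false for some pairs supported on $[1/26,26]$. This answers a question of Hasebe, Ueda and Wang. With no restriction on the supports, the convolution of $n\ge2$ such measures and the positive Boolean stable law of index $\alpha$ is always log-unimodal if and only if $\alpha\le1/n$.
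\end{abstract}

\section{Introduction}

A theorem of Wintner \cite{W} says that the classical convolution of two symmetric unimodal distributions is unimodal. This paper decides whether free multiplicative convolution $\boxtimes$ has the same property.

Hasebe and Ueda conjectured a free version of Wintner's theorem for sums of self-adjoint operators \cite[Conjecture 3.5]{HU18}, and then for products of unitary operators \cite[Conjecture 5.2]{HU19}. Hasebe, Ueda and Wang introduced log-unimodality and posed the question for products of positive operators \cite[Problem 4.3]{HUW}. Each of these papers proves the statement when one of the two measures is a marginal law of the relevant free Brownian motion, and \cite{HU19} also treats the Poisson kernel. For Brownian motion, the density formulas of Biane \cite{Bia97} and Zhong \cite{Zho} reduce the problem to the classical Wintner theorem. Formulas of the same kind underlie the unimodality theorems for freely infinitely divisible laws in \cite{HS,HT}. They are not available for two general measures.

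A probability measure on the unit circle $\T$ is \emph{symmetric} if it is invariant under complex conjugation. We write $\U(\T)$ for the set of symmetric probability measures $c\delta_1+f(\theta)\,d\theta$ with $f$ non-increasing in the angle $\theta\in(0,\pi)$. The symmetric unimodal measures on $\T$ are the members of $\U(\T)$ and their images under $x\mapsto-x$. A probability measure on $\R_+=(0,\infty)$ is \emph{multiplicatively symmetric} if it is invariant under $x\mapsto1/x$, and \emph{log-unimodal} if its image under the logarithm is unimodal. We write $\U(\R_+)$ for the set of measures with both properties.

The principal result, Theorem \ref{thm:circle}, is that $\U(\T)$ is closed under $\boxtimes$. This proves the conjecture of \cite{HU19} in full. It rests on a sharp inequality for the moment generating function $\psi$ of a member of $\U(\T)$ other than the Haar measure (Theorem \ref{thm:ineq}):
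\[
\Im\frac{-1}{z\psi'(z)}\ \ge\ (1-|z|^2)\,\Im\frac{-1}{\psi(z)},\qquad |z|<1,\ \Im z>0.
\]
The half-line behaves differently, and the answer to \cite[Problem 4.3]{HUW} is negative. Theorem \ref{thm:boolean} finds the exact Boolean stable factor needed to repair the statement: for $n\ge2$, the measure $\mu_1\boxtimes\cdots\boxtimes\mu_n\boxtimes b_\alpha$ is log-unimodal for all $\mu_j\in\U(\R_+)$ if and only if $\alpha\le1/n$. No such factor is needed near the point $1$. Let $R_*$ be the supremum of all $R$ such that $\mu\boxtimes\nu$ is log-unimodal whenever $\mu,\nu\in\U(\R_+)$ are supported on $[1/R,R]$. Theorems \ref{thm:local} and \ref{thm:counter} give $5/4\le R_*<26$. We do not determine the exact value of $R_*$.

Section \ref{sec2} collects the facts about subordination that we use. Section \ref{sec3} establishes inequalities for a single symmetric unimodal measure, and Section \ref{sec4} applies them to convolutions.

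\section{Preliminaries}\label{sec2}

\subsection{Free multiplicative convolution}

Let $\D$ be the open unit disc and $\D^+$ its open upper half. For a probability measure $\mu$ on $\T$ or on $\R_+$, put
\[
\psi_\mu(z)=\int\frac{xz}{1-xz}\,d\mu(x),\qquad \eta_\mu=\frac{\psi_\mu}{1+\psi_\mu}.
\]
The domain is $\D$ in the first case and $\C\setminus[0,\infty)$ in the second. Let $\mu=\mu_1\boxtimes\mu_2$, and in the case of $\T$ assume that $\mu_1,\mu_2$ have nonzero means. By the subordination theorem \cite{Bia98,BB07}, there are analytic self-maps $\omega_1,\omega_2$ of the domain such that
\begin{equation}\label{eq:sub}
\psi_\mu=\psi_{\mu_1}\circ\omega_1=\psi_{\mu_2}\circ\omega_2,\qquad \omega_1(z)\omega_2(z)=z\eta_\mu(z).
\end{equation}
In the case of $\T$ they fix $0$. In the case of $\R_+$ they preserve the upper and the lower half-plane. In both cases $\mu$ is symmetric if $\mu_1$ and $\mu_2$ are; see \cite[Corollary 3.3]{HU19} and \cite[Section 4]{HUW}.

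\subsection{Logarithmic coordinates on the half-line}\label{sec:log}

For a probability measure $\mu$ on $\R_+$, let $\tilde\mu$ be its image under $x\mapsto\frac12\log x$. Set
\[
\St=\{z:0<\Im z<\pi/2\},\qquad \Pi=\{z\in\St:\Re z>0\}.
\]
The function $\coth$ maps $\St$ conformally onto the lower half-plane. We can therefore define $g_\mu$ and $F_\mu\colon\St\to\St$ by
\[
g_\mu(z)=\int_\R\coth(z-x)\,d\tilde\mu(x)=\coth F_\mu(z).
\]
Then $g_\mu(z)=1+2\psi_\mu(e^{-2z})$ and $\eta_\mu(e^{-2z})=e^{-2F_\mu(z)}$. The measure $\tilde\mu$ is the weak limit of $-\pi^{-1}\Im g_\mu(a+ib)\,da$ as $b\downarrow0$. For $\mu=\mu_1\boxtimes\cdots\boxtimes\mu_n$, repeated use of \eqref{eq:sub} gives analytic maps $\omega_j\colon\St\to\St$ with
\begin{equation}\label{eq:sublog}
g_\mu=g_{\mu_j}\circ\omega_j,\qquad \omega_1(z)+\dots+\omega_n(z)=z+(n-1)F_\mu(z).
\end{equation}

Suppose now that $\tilde\mu$ is symmetric and supported on $[-r,r]$. With $y=e^{2z}$ we have
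\[
e^{2(z-F_\mu(z))}=\int\frac{\xi\,d\mu(\xi)}{y-\xi}\Big/\int\frac{d\mu(\xi)}{y-\xi}=y-\Big(\int\frac{d\mu(\xi)}{y-\xi}\Big)^{-1}.
\]
This function of $y$ has non-positive imaginary part in the upper half-plane. It is analytic and positive on $\R\setminus[e^{-2r},e^{2r}]$ and at infinity. The Nevanlinna representation of its logarithm, together with symmetry, gives a symmetric positive measure $\tau$ on $[-r,r]$ such that
\begin{equation}\label{eq:tau}
z-F_\mu(z)=\int\coth(z-x)\,d\tau(x),\qquad |\tau|:=\tau(\R)=\frac12\log\int\xi\,d\mu(\xi).
\end{equation}
Hence, for $z=a+ib$,
\begin{equation}\label{eq:Lambda}
\Lambda_\mu(z):=\frac{\Im F_\mu(z)}{\Im z}-1=\frac{\sin2b}{2b}\int\frac{d\tau(x)}{\sinh^2(a-x)+\sin^2b}.
\end{equation}
This function tends to $0$ uniformly as $b\to\pi/2$ or $|a|\to\infty$. Unless $\mu=\delta_1$, it is positive and $\partial_b\Lambda_\mu<0$ on $\St$.

For $t\ge1$ let $H_t(z)=tz-(t-1)F_\mu(z)$, so that $\Im H_t(z)=b\,[1-(t-1)\Lambda_\mu(z)]$. Belinschi and Bercovici \cite{BB05} constructed the convolution power $\mu^{\boxtimes t}$, a probability measure, and an analytic map $\omega\colon\St\to\St$ with $H_t\circ\omega=\mathrm{id}$ and $g_{\mu^{\boxtimes t}}=g_\mu\circ\omega$. The set $U_t=\{z\in\St:(t-1)\Lambda_\mu(z)<1\}$ is connected and contains $\omega(\St)$. By the identity theorem, $H_t$ maps $U_t$ conformally onto $\St$, and
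\begin{equation}\label{eq:power}
g_{\mu^{\boxtimes t}}(H_t(z))=g_\mu(z),\qquad z\in U_t.
\end{equation}
This description of $U_t$ as the region above a graph follows \cite{Bia97,HZ}.

\section{Symmetric unimodal distributions}\label{sec3}

\subsection{Integral representations and characterizations}

We use Khinchin's representation of a symmetric unimodal law as a mixture of symmetric uniform laws. If $\mu\in\U(\T)$ is the mixture of the uniform laws on the arcs $[-\theta,\theta]$ with mixing law $\kappa$, then
\begin{equation}\label{eq:repT}
\psi_\mu=\int_{[0,\pi]}h_\theta\,d\rho(\theta),\qquad h_\theta(z)=\frac1{2i\sin\theta}\log\frac{1-ze^{-i\theta}}{1-ze^{i\theta}},
\end{equation}
where $d\rho=\theta^{-1}\sin\theta\,d\kappa$. Values at the endpoints are understood as limits. The total mass of $\rho$ is the mean of $\mu$, and it vanishes only for the Haar measure. Both $h_\theta(z)$ and
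\[
zh_\theta'(z)=\frac1{z+1/z-2\cos\theta}
\]
have positive imaginary part on $\D^+$.

Similarly, if $\mu\in\U(\R_+)$, then $\tilde\mu$ is a mixture of the uniform laws on the intervals $[-s,s]$, $s\ge0$, with some mixing law $\kappa$. Thus
\begin{equation}\label{eq:repR}
g_\mu(z)=\int\frac1s\artanh\frac{\tanh s}{\tanh z}\,d\kappa(s),\qquad
g_\mu'(z)=-\int\frac{d\rho(s)}{\sinh^2z-\sinh^2s},
\end{equation}
where now $d\rho=(2s)^{-1}\sinh2s\,d\kappa$. For $z\in\Pi$ the first integrand lies in the open fourth quadrant, and $\Im g_\mu'(z)>0$.

The next lemma is the symmetric case of known analogues of Isii's criterion; see \cite[Theorem 7.16]{FHS} and \cite[Proposition 3.7]{HUW}.

\begin{lemma}\label{lem:crit}
A symmetric probability measure $\mu$ on $\T$ belongs to $\U(\T)$ if and only if $\Im[z\psi_\mu'(z)]\ge0$ on $\D^+$. A multiplicatively symmetric probability measure $\mu$ on $\R_+$ is log-unimodal if and only if $\Im g_\mu'\ge0$ on $\Pi$.
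\end{lemma}

\begin{proof}
Necessity was shown above. Conversely, the two conditions say that $\Re[1+2\psi_\mu(\varrho e^{i\vartheta})]$ is non-increasing in $\vartheta\in(0,\pi)$, and that $-\Im g_\mu(a+ib)$ is non-increasing in $a>0$. Let $\varrho\uparrow1$, respectively $b\downarrow0$, and use that unimodality passes to weak limits.
\end{proof}

\subsection{A sharp inequality on the circle}

The functions in the following theorem form Robertson's class \cite{Rob} of real univalent functions convex in the direction of the imaginary axis, with $\psi(0)=0<\psi'(0)$.

\begin{theorem}\label{thm:ineq}
Let $\psi=\int h_\theta\,d\rho(\theta)$, where $\rho$ is a nonzero finite positive measure on $[0,\pi]$. Then
\begin{equation}\label{eq:ineq}
\Im\frac{-1}{z\psi'(z)}\ge(1-|z|^2)\,\Im\frac{-1}{\psi(z)},\qquad z\in\D^+.
\end{equation}
Equality holds identically for $\psi(z)=pz/(1-z)$ with $p>0$.
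\end{theorem}

The inequality is not linear in $\rho$. We will reduce it to an inequality involving only two values of $\theta$. The following notation is local to this subsection. Write
\[
z=\varrho e^{i\vartheta},\qquad 1/z=X-iY,\qquad J=z+1/z=(1+\varrho^2)X-i(1-\varrho^2)Y,
\]
so that $Y>0$. For $\theta\in(0,\pi)$ put
\[
c=\cos\theta,\quad s=\sin\theta,\quad A=X-c,\quad D=\frac{|J-2c|}{\varrho},\quad h_\theta(z)=\frac{\varphi+iu}{2s}.
\]
Here $u>0$, $|\varphi|<\pi$ and $e^{-u+i\varphi}=(A-iY+is)/(A-iY-is)$. Consequently
\begin{equation}\label{eq:geom}
\begin{aligned}
D\cosh u&=A^2+Y^2+s^2,&\qquad D\sinh u&=2Ys,\\
D\cos\varphi&=A^2+Y^2-s^2,&\qquad D\sin\varphi&=2As.
\end{aligned}
\end{equation}
In particular $\sinh^2(u/2)+\sin^2(\varphi/2)=s^2/D$. Define
\[
N=\frac{A}{\cos(\varphi/2)},\qquad S=\frac{N}{\sqrt D}=\frac{\sqrt D\sin(\varphi/2)}{s},\qquad \chi=\frac{\varphi/2}{\sin(\varphi/2)}.
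\]
Then $1\le\chi\le1/\cos(\varphi/2)$ and
\begin{equation}\label{eq:S}
1-S^2=\frac{D\sinh^2(u/2)}{s^2}=\frac{Y\tanh(u/2)}{s}=\frac{Y^2}{D\cosh^2(u/2)}.
\end{equation}
An asterisk marks the same quantities for a second angle $\theta_*\in(0,\pi)$. Finally, let $L=2|c-c_*|/\varrho$.

\begin{lemma}\label{lem:two}
For all $z\in\D^+$ and $\theta,\theta_*\in(0,\pi)$, we have $N^2+N_*^2-2\chi NN_*\le L^2/D$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We compare $S$ and $S_*$. Define $\beta$ and $\beta_0$ by
\[
\Re J-2c=(1-\varrho^2)Y\sinh\beta,\qquad \sinh\beta_0=-\cot\vartheta.
\]
Then $\varrho D=(1-\varrho^2)Y\cosh\beta$ and $\cosh\beta_0=1/\sin\vartheta$. The addition formula gives
\[
(1-\varrho^2)Y^2\cosh(\beta-\beta_0)=D+X(\Re J-2c)=D+X^2+\cos^2\vartheta-2Xc.
\]
Subtract $(1-\varrho^2)Y^2=Y^2-\sin^2\vartheta$ and use \eqref{eq:geom} and \eqref{eq:S}. The result is
\[
(1-\varrho^2)\sinh^2\frac{\beta-\beta_0}2=\frac{D+A^2+s^2-Y^2}{2Y^2}=\frac{D\cosh^2(u/2)}{Y^2}-1=\frac{S^2}{1-S^2}.
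\]
Thus $\artanh|S|=\arsinh\big(\sqrt{1-\varrho^2}\,\sinh(|\beta-\beta_0|/2)\big)$, which is a $\frac12$-Lipschitz function of $\beta$. It follows that
\begin{equation}\label{eq:lip}
\frac{\big||S|-|S_*|\big|}{1-|SS_*|}\le\tanh\frac{|\beta-\beta_*|}2=\frac{|\sinh\beta-\sinh\beta_*|}{\cosh\beta+\cosh\beta_*}=\frac{L}{D+D_*}.
\end{equation}

\noindent{\bf Step 2.} Suppose that $AA_*\ge0$. Since $\chi\ge1$, it is enough to prove
\begin{equation}\label{eq:same}
|N-N_*|\le L/\sqrt D.
\end{equation}
With $x=\sqrt{D_*/D}$ and $\ell=L/D$, this reads $|S-xS_*|\le\ell$. Changing both signs if necessary, we take $S,S_*\in[0,1)$. Put $\delta=|S-S_*|$. The triangle inequality $|D-D_*|\le L$ and \eqref{eq:lip} give
\[
\ell\ge|1-x^2|,\qquad \ell\ge\frac{(1+x^2)\delta}{1-SS_*}\ge(1+x^2+SS_*)\delta.
\]
If $\delta\le|1-x|$, then $|S-xS_*|\le|1-x|S+x\delta\le|1-x^2|\le\ell$.

Now let $\delta>|1-x|$, and write $S-xS_*=(S-S_*)+(1-x)S_*$. If $x<1$ and $S<S_*$, the two terms have opposite signs, so $|S-xS_*|\le\delta\le\ell$. In the remaining cases we use $|S-xS_*|\le(1+S_*)\delta$, and it suffices to show $S_*\le x^2+SS_*$. This is clear if $x\ge1$. If $x<1$ and $S\ge S_*$, then $S>S_*+1-x$, whence
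\[
x^2+SS_*-S_*\ge x^2-xS_*+S_*^2\ge0.
\]

\noindent{\bf Step 3.} Suppose that $AA_*<0$. Put $\gamma=\varrho\sqrt D/2=|1-2cz+z^2|^{1/2}/2$, so that $L^2/D=(|A|+|A_*|)^2/\gamma^2$. It is enough to prove
\begin{equation}\label{eq:opp}
\gamma\le\cos(\varphi/2)\cos(\varphi_*/2),
\end{equation}
because this implies $\gamma|N|\le|A|$, $\gamma|N_*|\le|A_*|$ and $\gamma^2\chi|NN_*|\le|AA_*|$.

Fix $\theta$ and $\theta_*$, and let $z$ vary in the domain
\[
G=\{z\in\D^+:\Re(1/z)\text{ lies strictly between $c$ and $c_*$}\}.
\]
The function $\varphi$ is bounded and harmonic in $\D$. Its boundary values are $\pi-\theta$ for $|\vartheta|<\theta$ and $-\theta$ on the complementary open arc. Also, $\log\gamma$ is harmonic and non-positive. Since $\log\cos$ is concave, the function
\[
\log\cos(\varphi/2)+\log\cos(\varphi_*/2)-\log\gamma
\]
is superharmonic and bounded below. By the extended minimum principle, it suffices to check \eqref{eq:opp} on $\partial G\setminus\{0,e^{i\theta},e^{i\theta_*}\}$. This set has three parts.

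Where $X=c_*$, we have $\varphi_*=N_*=0$ and $A\ne0$. There \eqref{eq:same} says $|N|\le|A|/\gamma$, which is \eqref{eq:opp}.

Where $X=c$, we have $\varphi=0$ and $D=Y^2-s^2=\varrho^{-2}-1$, so $\gamma^2=(1-\varrho^2)/4$. On the other hand $|\varphi_*|\le2\arcsin\varrho$, so $\cos^2(\varphi_*/2)\ge1-\varrho^2$.

The third part is the arc $z=e^{i\vartheta}$, $\theta_1<\vartheta<\theta_2$, where $\{\theta_1,\theta_2\}=\{\theta,\theta_*\}$. There the right side of \eqref{eq:opp} equals $\cos(\theta_1/2)\sin(\theta_2/2)$, while
\[
\gamma^2=\frac{|\cos\vartheta-c|}2\le\frac{\cos\theta_1-\cos\theta_2}2
=\cos^2\frac{\theta_1}2\sin^2\frac{\theta_2}2-\sin^2\frac{\theta_1}2\cos^2\frac{\theta_2}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
By continuity we may assume that $\rho$ is carried by $(0,\pi)$. Fix $z$, let $I=\int|J-2c|^{-2}d\rho$, and choose $\theta_*\in(0,\pi)$ so that $c_*$ is the mean of $c$ under the probability measure $I^{-1}|J-2c|^{-2}d\rho$. Then
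\[
z\psi'(z)=\int\frac{d\rho}{J-2c}=(\bar J-2c_*)I.
\]
Hence the left side of \eqref{eq:ineq} equals $(1-\varrho^2)Y/E$, where
\[
E=|J-2c_*|^2I=\int\frac{|J-2c|^2-4(c-c_*)^2}{|J-2c|^2}\,d\rho=\int\Big(1-\frac{L^2}{D^2}\Big)d\rho.
\]
The second equality uses the choice of $c_*$. We have to show $E\le Y|\psi|^2/\Im\psi$.

From $2\tanh(u/2)\le u\le\sinh u$, \eqref{eq:geom} and \eqref{eq:S} we obtain
\[
Y\,\Im h_\theta\ge1-\frac{N^2}D,\qquad \frac{\Im h_\theta}Y\le\frac1D,\qquad \Re h_\theta=\frac{\chi N}D.
\]
Completing a square, integrating these three relations and applying Lemma \ref{lem:two}, we get
\begin{align*}
\frac{Y|\psi|^2}{\Im\psi}&\ge Y\,\Im\psi+2N_*\Re\psi-\frac{N_*^2}{Y}\Im\psi\\
&\ge\int\Big(1-\frac{N^2+N_*^2-2\chi NN_*}{D}\Big)d\rho\ \ge\ E.
\end{align*}
For $\psi(z)=pz/(1-z)$, both sides of \eqref{eq:ineq} equal $(1-\varrho^2)Y/p$.
\end{proof}

\subsection{An inequality on the half-line}

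For a probability measure $\mu$ on $\R_+$ we write
\[
P_\mu=\Im\frac{-1}{g_\mu'},\qquad Q_\mu=\Im\frac1{g_\mu^2-1}=\Im\sinh^2F_\mu=\frac12\sinh(2\Re F_\mu)\sin(2\Im F_\mu).
\]
We will also use the identity
\begin{equation}\label{eq:sinh}
\sinh(2\Re F_\mu)=\frac{2\Re g_\mu}{|g_\mu^2-1|}.
\end{equation}
The role of Theorem \ref{thm:ineq} will be played by a lower bound for $P_\mu/Q_\mu$. We first prove an estimate on the real axis, at points where the density is flat.

\begin{lemma}\label{lem:flat}
Let $\nu\in\U(\R_+)$, and let $\tilde\nu$ have a density $f$ supported on $[-3/4,3/4]$. Suppose that $f$ is positive and real analytic near a point $x\ge0$, and that $f'(x)=f''(x)=0$. Write $u-iv$ for the boundary values of $g_\nu$ near $x$. Then, at the point $x$,
\[
u''\,|g_\nu^2-1|\ge2u\,(u')^2\quad\text{if }x>0,\qquad\quad u'''\,v^2\ge2(u')^3>0\quad\text{if }x=0.
\]
\end{lemma}

\begin{proof}
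Let $m=-df$ on $(0,3/4]$. In \eqref{eq:repR} we then have $d\kappa=2s\,dm$ and $d\rho=\sinh2s\,dm$. Put
\[
\gamma=\sinh x\cosh x,\qquad k=\frac1{|\sinh^2x-\sinh^2s|},\qquad u_s=\log\Big|\frac{\sinh(x+s)}{\sinh(x-s)}\Big|,
\]
so that $\sinh u_s=\gamma k\sinh2s$. Let $\int_-$ and $\int_+$ denote integration over $s<x$ and $s>x$. Define
\[
u_\pm=\int_\pm u_s\,dm,\quad M_\pm=\int_\pm2s\,dm,\quad A_\pm=\int_\pm k\,d\rho,\quad J_\pm=\int_\pm k^2d\rho,
\]
and $C=\int_+2\cosh s\,dm$. These are finite, because near $x$ the density of $m$ is $O((s-x)^2)$, and is $O(s^3)$ if $x=0$. We have $M_-+M_+=1$ and $v=\pi\int_+dm$. Since $(3/2)^2+4\cosh^2(3/4)<\pi^2$,
\begin{equation}\label{eq:v}
v^2\ge M_+^2+C^2.
\end{equation}
The formulas for derivatives below follow from \eqref{eq:repR} by dominated convergence, as $z$ tends to $x$ vertically.

If $x=0$, then $u'=A_+>0$, $u'''=2J_+$ and $C=\int k^{1/2}d\rho$. H\"older's inequality gives $A_+^3\le J_+C^2\le J_+v^2$, as required.

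Let $x>0$. Then $u=u_-+u_+$, $u'=A_+-A_-$ and $u''=2\gamma(J_-+J_+)$. With $W=u^2+v^2-1\le|g_\nu^2-1|$, it suffices to show
\begin{equation}\label{eq:goal}
\gamma(J_-+J_+)W\ge u(A_+-A_-)^2.
\end{equation}
For $s<x$ we have $\partial_su_s=\coth(x+s)+\coth(x-s)\ge2\coth x$, so $u_-\ge M_-\coth x$. For $s>x$ we have
\begin{equation}\label{eq:us}
u_s=2\artanh\frac{\tanh x}{\tanh s}\ge2\tanh x\coth s.
\end{equation}
As $\coth s\ge2s$ for $s\le3/4$, this gives $u_+\ge2M_+\tanh x$. Therefore $2M_-M_+\le u_-u_+$, and \eqref{eq:v} yields
\begin{equation}\label{eq:W}
W\ge(u_-^2-M_-^2)+uu_++C^2.
\end{equation}
All three terms on the right are non-negative.

Case I: $A_-\ge A_+$. For $s<x$ one has $\cosh u_s-\cosh2s=\frac12k\sinh^22s$. The convexity of $y\mapsto\cosh\sqrt y$ then gives
\[
u_s-\frac{4s^2}{u_s}\ge\frac{2(\cosh u_s-\cosh2s)}{\sinh u_s}=\frac{\sinh2s}\gamma.
\]
By \eqref{eq:W} and two applications of the Cauchy--Schwarz inequality,
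\[
\frac Wu\ge u_--\frac{M_-^2}{u_-}\ge\int_-\Big(u_s-\frac{4s^2}{u_s}\Big)dm\ge\frac1\gamma\int_-d\rho\ge\frac{A_-^2}{\gamma J_-}.
\]
This proves \eqref{eq:goal}.

Case II: $A_+>A_-$. Put $\bar k=J_+/A_+$ and $q=\bar k\sinh^2x$. For $s>x$ we have $\sinh^2s=\sinh^2x+1/k$. By \eqref{eq:us} and Jensen's inequality for the probability measure $k\,d\rho/A_+$ on $\{s>x\}$,
\begin{align*}
u_+&\ge\tanh x\int_+\frac{k\,d\rho}{1+k\sinh^2x}\ge\frac{A_+\tanh x}{1+q},\\
C&=\int_+\frac{k\,d\rho}{\sqrt{k(1+k\sinh^2x)}}\ge\frac{A_+}{\sqrt{\bar k(1+q)}}.
\end{align*}
So \eqref{eq:W} gives
\[
\gamma J_+W\ge\frac q{1+q}\,uA_+^2+\frac1{1+q}\,\gamma A_+^3.
\]
Clearly $u(A_+-A_-)^2\le uA_+^2$. Since $u_s\le\sinh u_s$, we also have
\[
u(A_+-A_-)^2\le\gamma(A_++A_-)(A_+-A_-)^2\le\gamma A_+^3.
\]
This proves \eqref{eq:goal}.
\end{proof}

Convolution powers carry this boundary estimate into the interior.

\begin{proposition}\label{prop:half}
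Let $\mu\in\U(\R_+)$ be supported on $[4/5,5/4]$. If $z_0\in\Pi$ and $|\tanh z_0|\le0.3$, then
\[
P_\mu(z_0)\ge\frac{\Im z_0}{\Im F_\mu(z_0)}\,Q_\mu(z_0).
\]
\end{proposition}

\begin{proof}
We omit the subscript $\mu$. Let $r=\frac12\log\frac54$, so that $\sinh^2r=1/80$. Both sides are weakly continuous in $\mu$. We may therefore assume that the density $f$ of $\tilde\mu$ is an even polynomial on $[-r,r]$, with $f(r)>0$ and $f'(x)/x<0$ on $[0,r]$. For $z=a+ib\in\Pi$ put
\[
\Delta(z)=\frac1{ab}\Big(P(z)-\frac{Q(z)}{1+\Lambda(z)}\Big).
\]
By reflection, $\Delta$ and $\Lambda$ extend continuously to $\Pi^*=\Pi\cup i(0,\pi/2)\cup(r,\infty)$. Suppose, for a contradiction, that $\Delta(z_0)<0$.

\medskip
\noindent{\bf Step 1.} We show that $\Delta>0$ near $[0,r]$. The function $g$ continues analytically across $(-r,r)$, where $\Im g=-\pi f<0$ and $\Im g'=-\pi f'$. So as $z$ tends to a point of $[0,r)$, the ratio $P/a$ stays above a positive constant, $Q/a$ stays bounded, and $\Lambda\to\infty$.

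At $r$ the function $g$ has a logarithmic singularity. As $z\to r$ we thus have $F\to0$ and
\[
\frac{Q}{b(1+\Lambda)}=\frac Q{\Im F}\le\sinh(2\Re F)\to0.
\]
On the other hand $P\ge\Im(\sinh^2z)/\rho([0,r])$ by \eqref{eq:repR} and the Cauchy--Schwarz inequality, so $P/b$ stays above a positive constant. This proves the claim.

We also note that $\Lambda(a)=F'(a)-1\to\infty$ as $a\downarrow r$, since $F'=-g'/(g^2-1)$. By \eqref{eq:Lambda}, $\int\sinh^{-2}(r-x)\,d\tau(x)=\infty$, and Fatou's lemma gives $\Lambda(z)\to\infty$ as $z\to r$.

\medskip
\noindent{\bf Step 2.} By Step 1, the set $\{z\in\Pi^*:\Delta(z)\le0,\ \Lambda(z)\ge\Lambda(z_0)\}$ is compact. Let $z_1$ maximize $\Lambda$ on it, and put
\[
\lambda=\Lambda(z_1),\qquad t=1+1/\lambda,\qquad H=H_t,\qquad \nu=\mu^{\boxtimes t}.
\]
Then $\Delta>0$ at every point of $\Pi^*$ where $\Lambda>\lambda$. We show that $\nu\in\U(\R_+)$.

Let $a_*>r$ be the unique solution of $\Lambda(a_*)=\lambda$. Since $\partial_b\Lambda<0$, the set $\Gamma=\{z\in\St:\Lambda(z)=\lambda\}$ is an analytic graph over $(-a_*,a_*)$ with endpoints $\pm a_*$, and $\Delta\ge0$ on $\Gamma\cap\Pi^*$. On $\Gamma$ the function $H$ is real and $\Re H'=\partial_b\Im H>0$. Hence $H$ maps $\Gamma$ increasingly onto $(-E,E)$, where $E=H(a_*)$. On $(r,\infty)$ we have $H'=1-\Lambda/\lambda$ and $H''>0$, so $E=\min_{a>r}H(a)$.

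By \eqref{eq:power}, $g_\nu=g\circ H^{-1}$ is bounded on $\St$ and continues analytically across $\R\setminus\{\pm E\}$. It follows that $\tilde\nu$ has an even density $f_\nu$ supported on $[-E,E]$, which is positive and analytic on $(-E,E)$. Since $F'=-g'\sinh^2F$, we have $\Im(-H'/g')=tP-(t-1)Q$. With $\zeta=H(z)$ this gives
\begin{equation}\label{eq:Psi}
tab\,\Delta(z)=\Im\frac{-H'(z)}{g'(z)}-\Im H(z)\,\frac{Q(z)}{\Im F(z)}
=P_\nu(\zeta)-\Im\zeta\,\frac{Q_\nu(\zeta)}{\Im F_\nu(\zeta)}=:\Psi(\zeta).
\end{equation}
The first equality holds on $\Pi$. The second holds near $\Gamma$, on both sides, for the continued functions. Thus $P_\nu\ge0$ on $(0,E)$, which means $f_\nu'\le0$ there.

\medskip
\noindent{\bf Step 3.} We show that $E<3/4$. The assumption on $z_0$ gives $\Im z_0\le\arctan0.3<0.3$ and $|\cosh z_0|^2\le1/0.91$. The average of the two numbers $|\sinh(z_0\pm x)|^2$ is
\[
|\cosh z_0|^2\big(|\tanh z_0|^2\cosh^2x+\sinh^2x\big).
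\]
By \eqref{eq:Lambda}, the symmetry of $\tau$ and Jensen's inequality,
\[
\frac{|\tau|}\lambda\le\frac{|\tau|}{\Lambda(z_0)}\le\frac{0.6}{\sin0.6}\cdot\frac{0.09\cdot\frac{81}{80}+\frac1{80}}{0.91}<0.122.
\]
Take $a=\arsinh0.4<0.391$. Then \eqref{eq:tau} yields
\[
E\le H(a)\le a+\frac{|\tau|}\lambda\cdot\frac{\sinh a\cosh a}{\sinh^2a-\sinh^2r}<0.391+0.122\cdot2.93<\frac34.
\]

\noindent{\bf Step 4.} We rule out every position of $z_1$. Put $z=a_*+ib$ in the first equality of \eqref{eq:Psi}, divide by $b$ and let $b\downarrow0$. Since $H'(a_*)=0$, we find $ta_*\Delta(a_*)=-H''(a_*)/g'(a_*)>0$. Hence $z_1\ne a_*$. It follows that $z_1\in\Gamma$ and $\Delta(z_1)=0$. Let $x=H(z_1)\in[0,E)$, and write $g_\nu=u-iv$ on the real axis. Note that $g_\nu'(x)=g'(z_1)/H'(z_1)\ne0$.

Suppose that $x>0$. Then $f_\nu'(x)=0$, and $f_\nu''(x)=0$ because $f_\nu'\le0$. We have $\Psi(x)=0$, and $\Psi(x-i\epsilon)>0$ for small $\epsilon>0$, since these points correspond to $\Lambda>\lambda$. The vertical derivative of $\Psi$ at $x$ is therefore non-positive. By \eqref{eq:sinh}, this means
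\[
\frac{u''}{(u')^2}\le\frac{Q_\nu}{\Im F_\nu}<\sinh(2\Re F_\nu)=\frac{2u}{|g_\nu^2-1|}\qquad\text{at }x.
\]
This contradicts Lemma \ref{lem:flat}.

Suppose that $x=0$. The function $\Psi(\zeta)/\Re\zeta$ is real analytic near $0$. It vanishes at $0$ and is positive at $-i\epsilon$. Its vanishing gives $f_\nu''(0)=0$, and hence $g_\nu''(0)=0$. Its vertical derivative at $0$ is non-positive, which means
\[
\frac{u'''(0)}{u'(0)^2}\le\lim_{y\downarrow0}\frac{Q_\nu(y)}{y\,\Im F_\nu(y)}\le\frac{2u'(0)}{1+v(0)^2}.
\]
This again contradicts Lemma \ref{lem:flat}.
\end{proof}

\section{Main results}\label{sec4}

We start with the conjecture of Hasebe and Ueda.

\begin{theorem}\label{thm:circle}
If $\mu_1$ and $\mu_2$ are symmetric unimodal probability measures on $\T$, then so is $\mu_1\boxtimes\mu_2$. If both belong to $\U(\T)$, then $\mu_1\boxtimes\mu_2\in\U(\T)$.
\end{theorem}

\begin{proof}
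Multiplying the unitary operators by $-1$ if necessary, we may assume $\mu_j\in\U(\T)$. If one of them is the Haar measure, so is the convolution. Otherwise both means are positive and \eqref{eq:sub} applies. Write $\psi,\eta$ for the transforms of $\mu_1\boxtimes\mu_2$, and $\psi_j,\eta_j$ for those of $\mu_j$.

We first check that $\omega_j(\D^+)\subset\D^+$. By \eqref{eq:repT}, $\Im\psi_j(w)$ has the sign of $\Im w$. Suppose that $\psi(z)$ is real for some $z\in\D^+$. Then $\omega_1(z)$, $\omega_2(z)$ and $\eta(z)$ are real, and \eqref{eq:sub} forces $\eta(z)=0$. As $\psi_j$ is strictly increasing on $(-1,1)$, we get $\omega_1(z)=\omega_2(z)=0$. But the identity $\omega_1=z\,\eta_2(\omega_2)/\omega_2$ then gives $\omega_1(z)=z\eta_2'(0)\ne0$, a contradiction. Since $\psi'(0)>0$, we conclude that $\Im\psi>0$ on $\D^+$, and hence $\Im\omega_j>0$ there.

Take the logarithmic derivative of $\omega_1\omega_2=z\eta$ and substitute $\omega_j'=\psi'/\psi_j'(\omega_j)$. This shows that $\psi'\ne0$ on $\D^+$ and
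\[
\frac1{z\psi'(z)}=\frac1{\omega_1\psi_1'(\omega_1)}+\frac1{\omega_2\psi_2'(\omega_2)}-\frac1{\psi(1+\psi)}.
\]
Since $1/[\psi(1+\psi)]=\eta-2+1/\eta$ and $1/\psi=1/\eta-1$, we have
\[
\Im\frac{-1}{\psi(1+\psi)}=(1-|\eta|^2)\,\Im\frac{-1}\psi.
\]
Apply Theorem \ref{thm:ineq} to $\psi_j$ at the point $\omega_j(z)$, and use $|\eta|\ge|\omega_1\omega_2|$. We obtain
\begin{align*}
\Im\frac{-1}{z\psi'(z)}&\ge\big(1-|\omega_1|^2-|\omega_2|^2+|\eta|^2\big)\,\Im\frac{-1}\psi\\
&\ge(1-|\omega_1|^2)(1-|\omega_2|^2)\,\Im\frac{-1}\psi>0.
\end{align*}
Lemma \ref{lem:crit} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:circle} contains the additive statement \cite[Conjecture 3.5]{HU18} as a limiting case. Let $X,Y$ be free bounded self-adjoint operators with symmetric unimodal laws. For small $\epsilon>0$, the law of $(i\epsilon)^{-1}\log(e^{i\epsilon X}e^{i\epsilon Y})$ is symmetric and unimodal, and this operator tends to $X+Y$ in norm. Unbounded supports are reached by truncation and the weak continuity of $\boxplus$ \cite{BV93}.
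\end{remark}

We turn to the half-line, where the same computation takes the following form.

\begin{lemma}\label{lem:sum}
Let $\mu=\mu_1\boxtimes\cdots\boxtimes\mu_n$ with $\mu_j\in\U(\R_+)$. Then the maps in \eqref{eq:sublog} send $\Pi$ into $\Pi$. On $\Pi$ we have $g_\mu'\ne0$, $Q_\mu>0$ and
\begin{equation}\label{eq:sum}
P_\mu=\sum_{j=1}^nP_{\mu_j}\circ\omega_j-(n-1)Q_\mu.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:repR}, $\Re\omega_j(z)$ has the sign of $\Re g_\mu(z)$, and so does $\Re F_\mu(z)$. If $\Re g_\mu(z)=0$, then \eqref{eq:sublog} gives $\Re z=0$. Thus $\Re g_\mu$ has constant sign on $\Pi$. The sign is positive, because $g_\mu(a+i\pi/2)=\int\tanh(a-x)\,d\tilde\mu(x)$ increases from $0$ to $1$ as $a$ runs over $(0,\infty)$. This proves the assertions about $\omega_j$ and $Q_\mu$. Differentiating \eqref{eq:sublog} gives
\[
g_\mu'\Big[\sum_j\frac1{g_{\mu_j}'(\omega_j)}+(n-1)\sinh^2F_\mu\Big]=1,
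\]
and the rest follows.
\end{proof}

For $0<\alpha\le1$, the positive Boolean stable law $b_\alpha$ is defined by $\eta_{b_\alpha}(z)=-(-z)^\alpha$. It belongs to $\U(\R_+)$ \cite[Section 3.1]{HUW}, and $b_1=\delta_1$.

\begin{theorem}\label{thm:boolean}
Let $n\ge2$ and $0<\alpha\le1$. The following conditions are equivalent.
\begin{enumerate}[(1)]
\item $\mu_1\boxtimes\cdots\boxtimes\mu_n\boxtimes b_\alpha$ is log-unimodal for all $\mu_1,\dots,\mu_n\in\U(\R_+)$.
\item $\alpha\le1/n$.
\end{enumerate}
In particular, $\U(\R_+)$ is not closed under $\boxtimes$.
\end{theorem}

\begin{proof}
We have $F_{b_\alpha}(z)=i\pi/2+\alpha(z-i\pi/2)$, so $P_{b_\alpha}=Q_{b_\alpha}/\alpha$. For the convolution $\mu$ in (1), Lemma \ref{lem:sum} with $n+1$ factors gives
\[
P_\mu=\sum_{j=1}^nP_{\mu_j}\circ\omega_j+\Big(\frac1\alpha-n\Big)Q_\mu.
\]
If $\alpha\le1/n$, this is positive on $\Pi$, and $\mu$ is log-unimodal by Lemma \ref{lem:crit}.

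Let $\alpha>1/n$, and take every $\tilde\mu_j$ uniform on $[-r,r]$. Then $e^{2rg_{\mu_j}(z)}=\sinh(z+r)/\sinh(z-r)$, which implies
\[
\frac{-1}{g_{\mu_j}'}=\frac{r\sinh2r}{\cosh(2rg_{\mu_j})-\cosh2r}.
\]
Hence $P_\mu=\Im\Phi(g_\mu)$, where
\[
\Phi(w)=\frac{nr\sinh2r}{\cosh2rw-\cosh2r}+\frac{n-1/\alpha}{1-w^2}.
\]
This function is real on $(-1,1)$, and $\Phi'(1/2)=\frac{16}9(n-1/\alpha)+O(r^2e^{-r})$ is positive for large $r$. Choose $a>0$ with $g_\mu(a+i\pi/2)=1/2$. At nearby points of $\Pi$ we have $\Im g_\mu<0$, and therefore $P_\mu<0$. By Lemma \ref{lem:crit}, $\mu$ is not log-unimodal.
\end{proof}

These counterexamples have wide supports. The next theorem shows that some width is necessary.

\begin{theorem}\label{thm:local}
If $\mu_1,\mu_2\in\U(\R_+)$ are supported on $[4/5,5/4]$, then $\mu_1\boxtimes\mu_2\in\U(\R_+)$.
\end{theorem}

\begin{proof}
Let $\mu=\mu_1\boxtimes\mu_2$ and $r=\frac12\log\frac54$, so that $\tanh r=1/9$. The measure $\tilde\mu$ is supported on $[-2r,2r]$. Since $g_\mu'(z)=-\int\sinh^{-2}(z-x)\,d\tilde\mu(x)$, we have $P_\mu>0$ on the part of $\Pi$ where $\Re z\ge1$. Take $z$ in the remaining rectangle $K=\{z\in\Pi:\Re z<1\}$. Put $z_j=\omega_j(z)$ and $B=\Im F_\mu(z)$, so that
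\begin{equation}\label{eq:B}
\Im z_1+\Im z_2=\Im z+B.
\end{equation}

Case I: one of the points, say $z_2$, satisfies $|z_2|\le1.6r$. Then $|\tanh z_2|\le\tan(1.6r)<0.1805$. The first integrand in \eqref{eq:repR} lies in a fixed quadrant, and $|\artanh y|\ge\arctan|y|$ for complex $y$. Since $s\mapsto\arctan(\tanh s/0.1805)$ is concave,
\[
r|g_\mu(z)|=r|g_{\mu_2}(z_2)|\ge\frac1{\sqrt2}\arctan\frac1{9\cdot0.1805}>0.39.
\]
If $|\tanh z_1|>0.3$, then the convexity of $s\mapsto\artanh(\tanh s/0.3)$ on $[0,r]$ would give
\[
r|g_\mu(z)|=r|g_{\mu_1}(z_1)|\le\artanh\frac{10}{27}<0.389.
\]
Hence $|\tanh z_j|\le0.3$ for both $j$. Proposition \ref{prop:half}, \eqref{eq:sum} and \eqref{eq:B} now give $P_\mu(z)\ge Q_\mu(z)\,\Im z/B>0$.

Case II: $|z_j|>1.6r$ for both $j$. Let $\tau_j$ be the measure in \eqref{eq:tau} for $\mu_j$. By unimodality, the mean of $\mu_j$ is at most $\sinh(2r)/(2r)\le e^{2r^2/3}$, so $|\tau_j|\le r^2/3$. For real $y$ and $0<b<\pi/2$ we have
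\[
\frac{2b}{\sin2b}(\sinh^2y+\sin^2b)\ge y^2+b\tan b\ge y^2+b^2.
\]
Therefore \eqref{eq:Lambda} gives
\[
\Lambda_{\mu_j}(z_j)\le\int\frac{d\tau_j(x)}{|z_j-x|^2}\le\frac{r^2/3}{(0.6r)^2}=\frac{25}{27}.
\]
Thus $\Im z_j\ge27B/52$, and \eqref{eq:B} yields $B\le26\,\Im z$. Moreover, \eqref{eq:tau} bounds $|z_j-F_\mu(z)|$ by an absolute constant. Since $F_\mu(z)=z-\sum_j(z_j-F_\mu(z))$, the same is true of $|F_\mu(z)|$. Consequently
\[
P_\mu(z)\ge-Q_\mu(z)\ge-B\sinh(2\Re F_\mu(z))\ge-C\,\Im z
\]
for an absolute constant $C$.

The two cases show that $\liminf P_\mu\ge0$ at the closed bottom side of $K$. At the rest of the left and top sides, $g_\mu$ is imaginary or lies in $(-1,1)$, so $P_\mu\ge-Q_\mu\to0$. On the right side $P_\mu>0$. As $P_\mu$ is harmonic on $\Pi$, the minimum principle gives $P_\mu\ge0$ on $K$. Lemma \ref{lem:crit} completes the proof.
\end{proof}

Finally, we bound $R_*$ from above, using measures that are arbitrarily close to $\delta_1$ in total variation.

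\begin{theorem}\label{thm:counter}
Let $R>1$ satisfy $\frac{R-1}{R+1}\log R>3$; for example, $R=26$. Let
\[
\mu=(1-\epsilon)\delta_1+\frac{\epsilon}{2\log R}\,\mathbf 1_{[1/R,R]}(x)\,\frac{dx}x\ \in\U(\R_+).
\]
Then $\mu\boxtimes\mu$ is not log-unimodal for any sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Put $r=\frac12\log R$ and $p=1-\epsilon>1/2$. The assumption on $R$ says that $3\coth r<2r$. Near $0$, the function $w=g_\mu(z)$ continues meromorphically, with
\[
w=\frac pz-iv_0+cz+O(z^3),\qquad v_0=\frac{\pi\epsilon}{2r},\quad c=\frac p3+\frac{\epsilon\coth r}r.
\]
Inverting this series and using $w=\coth F_\mu(z)$, we find that $\zeta=H_2(z)=2z-F_\mu(z)$ satisfies
\[
\zeta=\frac{2p}{w+iv_0}+\frac{2cp^2}{(w+iv_0)^3}-\frac1w-\frac1{3w^3}+O(w^{-5}).
\]
Set $q=2p-1$, $\beta=v_0/q$ and $W=w+2ip\beta$. Expanding in $1/W$ gives
\[
\zeta=\frac qW+\frac{c_1}{W^3}+\frac{ic_2}{W^4}+O(W^{-5}),\qquad c_2=2p\beta\big[(4p^2-1)\beta^2+3cp-1\big],
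\]
with $c_1$ real. The bracket equals $\epsilon(3r^{-1}\coth r-2)+O(\epsilon^2)$, so $c_2<0$ for small $\epsilon$.

Since $H_2'(0)=q/p>0$, the set $U_2$ contains $iy$ for all small $y>0$. By \eqref{eq:power} and the identity theorem, $g_{\mu\boxtimes\mu}(\zeta)=w$ for all $\zeta\in\St$ near $0$. Inverting the last series, we obtain
\[
g_{\mu\boxtimes\mu}(\zeta)=\frac q\zeta-2ip\beta+\frac{c_1}{q^2}\zeta+\frac{ic_2}{q^3}\zeta^2+O(\zeta^3).
\]
So the image of $\mu\boxtimes\mu$ under $\frac12\log$ has an atom at $0$. Its density near $0$ is $\pi^{-1}(2p\beta-c_2q^{-3}x^2)+O(x^3)$, which increases for small $x>0$. Such a measure is not unimodal.
\end{proof}

\begin{problem}
Is $R_*$ equal to the root $R\approx25.6$ of the equation $\frac{R-1}{R+1}\log R=3$?
\end{problem}

\end{document}
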